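\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CET}{C_{\mathrm{ET}}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Does Entanglement Help on the Gaussian Relay Channel? Yes, if the Relay--Destination Link Is Strong or the Sender--Relay Link Is Weak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that entanglement between the sender and the relay can increase the capacity of the standard Gaussian relay channel, in which the relay is strictly causal. With all three signal-to-noise ratios (SNRs) positive, the increase occurs in two regimes: when the relay--destination SNR is sufficiently large, and when the sender--relay SNR is sufficiently small, the other two SNRs being fixed arbitrarily. In both regimes the capacity approaches the cutset bound, and entanglement removes a constant fraction of the remaining gap. In the first regime, this is asymptotically a fixed saving in relay power, which exceeds $2$~dB when the sender's two SNRs are low. We also prove a converse for entangled transmitters, which shows that a constant fraction of the gap survives. The advantage extends to the Gaussian channel with a noiseless relay link, where the two transmissions never interact, and it yields a finite-alphabet unit-delay relay channel whose capacity is increased by entanglement.
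\end{abstract}

\section{Introduction}

A relay that cannot decode the message can still quantize what it hears and describe the result to the destination. This is the compress-forward strategy of Cover and El Gamal \cite{CEG} for van der Meulen's three-terminal channel \cite{vdM}. The best-known instance of that channel is the Gaussian one,
\begin{align}
Y_r=\sqrt a\,X+N,\qquad Y=\sqrt b\,X+\sqrt S\,X_r+N'. \label{eq:channel}
\end{align}
The sender transmits $X$, the relay observes $Y_r$ and transmits $X_r$, and the destination observes $Y$. Both inputs have unit power, and $N,N'$ are independent standard normal variables. The relay has unit delay, so it may only use past observations. The capacity $C$ of this channel is unknown in general. El Gamal, Gohari, and Nair \cite{EGN} proved that it lies strictly below the cutset bound. For the variant with a noiseless relay link, posed by Cover \cite{Cover}, see \cite{WBO,BWO}.

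Shared entanglement does not change the capacity of a classical point-to-point channel \cite{BSST}, but it can help in classical networks. Gains are known for interference channels \cite{QS}, multiple access channels \cite{LALS,SLSS,PDB}, and channels with causal state information \cite{YJ1,YJ2}. These examples are built from nonlocal games or rely on a channel state known to the transmitters.

Mizrahi and Pereg \cite{MP} asked whether entanglement between the sender and the relay increases the capacity of a classical relay channel. For a zero-delay relay, they obtained a gain on a channel built from the magic-square game. For a unit-delay relay, they proved that the cutset bound remains valid, which excludes a gain whenever that bound is classically tight. This leaves the question open for the standard unit-delay model. It also shows that a separation there requires a classical converse stronger than the cutset bound.

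In this work, we give an affirmative answer for the unit-delay model, on the channel \eqref{eq:channel} itself. Let $\CET$ be the capacity with entangled transmitters, let $I_{\rm cut}$ be the cutset bound, and set
\begin{align}
\omega\equiv\frac{a}{1+b+S}. \label{eq:omega}
\end{align}
Fix $b>0$, an upper bound on $a>0$, and a positive lower bound on $S$. We show that for some $c_1>0$ and all sufficiently small $\omega$,
\begin{align}
C+c_1\omega\;\le\;\CET\;\le\; I_{\rm cut}-c_1\omega .
\end{align}
Compress-forward gives $I_{\rm cut}-C\le\omega/2$. The gain is therefore small in absolute terms, but it is a constant fraction of the most that the cutset bound permits. We do not evaluate the threshold on $\omega$ numerically.

Our coding scheme uses no game. By measuring her share of a weakly entangled state, the sender leaves the relay with a faint quantum hint about her codeword. The relay measures the hint, in a way that depends on its observations, to select a quantization codeword. The quantization error is then positively correlated with the sender's signal, so part of it is useful. That a weak dependence can be worth more than it costs is known from work on cooperation facilitators \cite{NEL}, including for compress-forward \cite{KEL}. There, the dependence is created by additional communication links. Here it is created by entanglement alone.

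Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:coding} defines the codes. Section~\ref{sec:negative} proves the converse for entangled transmitters, and Section~\ref{sec:positive} proves the entanglement advantage. Section~\ref{sec:summary} discusses the methods and open questions. Three technical lemmas are proved in the Appendices.

\section{Basic Notation}
\label{sec:notation}

Logarithms are natural. We write $H$ for the Shannon and von Neumann entropies, $h$ for differential entropy, and $D(\cdot\|\cdot)$ for relative entropy. Sequences are denoted by $x^i=(x_1,\ldots,x_i)$ and $x_i^n=(x_i,\ldots,x_n)$. Let
\begin{align}
\cc(x)\equiv\tfrac12\log(1+x),\qquad h_0\equiv\tfrac12\log(2\pi e).
\end{align}
Throughout, $a,b,S>0$. In addition to \eqref{eq:omega}, we use
\begin{align}
s\equiv a+b,\qquad v\equiv\frac1{1+s},\qquad \tau\equiv\frac{1+b}{1+b+S}.
\end{align}
We abbreviate the relay's observation by $Z\equiv Y_r$, and write
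\begin{align}
Y=W+V,\qquad W\equiv\sqrt b\,X+N',\qquad V\equiv\sqrt S\,X_r.
\end{align}

Three elementary facts are used repeatedly. First, if $n$ real random variables have average second moment at most $w$, then their average differential entropy is at most $h_0+\frac12\log w$. Second, a distribution $p$ on $\mathbb R^n$ with mean $m$ satisfies
\begin{align}
D\big(p\,\|\,\mathcal N(0,wI)\big)\ge \|m\|^2/(2w). \label{eq:mean}
\end{align}
Third, if $\E X^2\le1$ and $\xi\equiv\sqrt{ab}/(1+a)$, then
\begin{align}
\E(W-\xi Z)^2=1+\xi^2+\frac{b\,\E X^2}{(1+a)^2}\le\frac{1+s}{1+a}. \label{eq:regress}
\end{align}
The same bound holds on average over a block with average input power at most $1$.

\section{Coding With Entangled Transmitters}
\label{sec:coding}

We use the unit-delay model of \cite{MP}, with power constraints.

\begin{definition}
A code of length $n$ with entangled transmitters has the following components.
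\begin{itemize}
\item The message $M$ is uniform on a finite set. Independently of $M$, the sender and the relay share a state on systems $A$ and $B$ of arbitrary finite dimension.
\item The sender measures $A$, depending on $M$. The outcome is her codeword $X^n$, which takes finitely many values.
\item At time $i$, the relay applies a quantum instrument with finitely many outcomes to its system. The instrument depends measurably on $Z^{i-1}$ and the earlier outcomes. The symbol $X_{r,i}$ is a measurable function of $Z^{i-1}$ and all outcomes obtained so far.
\item The destination estimates $M$ from $Y^n$. It holds no quantum system.
\end{itemize}
We require $\sum_iX_i^2\le n$ and $\sum_iX_{r,i}^2\le n$ with probability one.
\end{definition}

The capacity $\CET$ is the supremum of the rates at which the average error probability can be made to vanish. The unassisted capacity $C$ is defined in the same way, with deterministic encoders. Common randomness increases neither capacity, since one can fix its best realization.

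\begin{remark}
For $S\ge a$, the cutset bound equals the broadcast cut, $I_{\rm cut}=\cc(s)$. Compress-forward gives
\begin{align}
C\ge\cc\Big(b+\frac{aS}{1+s+S}\Big)=\cc(s)-\cc(\omega)\ge\cc(s)-\frac\omega2. \label{eq:CF}
\end{align}
See \cite[Eqs. (18), (20)]{EGN}.
\end{remark}

\section{Negative Result}
\label{sec:negative}

\subsection{A Bound Below the Broadcast Cut}

We begin with a limit on what entanglement can achieve.

\begin{theorem}
\label{th:negative}
For all $a,b,S>0$,
\begin{align}
\CET\le\cc(s)-\frac{ab\,e^{2\CET}}{2(1+s)^2\big(1+(\sqrt b+\sqrt S)^2\big)}.
\end{align}
In particular, entangled transmitters do not attain the cutset bound for any $S\ge a$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:negative}}

Fix a code and let $R=I(M;Y^n)/n$. Let $F_{i-1}$ be the relay's classical record when it transmits at time $i$, consisting of $Z^{i-1}$ and its first $i$ outcomes. Set $F_n=(F_{n-1},Z_n)$, and define
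\begin{align}
\Theta_i\equiv(F_{i-1},Y_{i+1}^n),\qquad \Xi_i\equiv(M,X^n,\Theta_i).
\end{align}
The noise $N_i$ is independent of $(M,X^n,F_{i-1})$. Since there is no feedback, $N_i'$ is independent of $(\Xi_i,Z_i)$.

\subsubsection{Telescoping}
The sequence $Z^n$ does not depend on the relay's transmissions. Hence $F_n$ is obtained by processing $(Z^n,B)$, where $B$ is the relay's system just after the sender's measurement. No-signaling gives $I(M;B)=0$, so
\begin{align}
I(M;F_n)\le I(M;Z^n|B)\le I(MB;Z^n)\le I(X^n;Z^n)\le n\cc(a).
\end{align}
Since $F_{i-1}$ determines $V_i$, we have $I(M;F_{i-1}Y_i^n)=I(M;\Theta_iW_i)$. Also, $I(M;F_iY_{i+1}^n)\ge I(M;\Theta_iZ_i)$. Subtracting and summing over $i$ yields
\begin{align}
nR\le n\cc(a)+\sum_{i=1}^n\big[I(M;W_i|\Theta_i)-I(M;Z_i|\Theta_i)\big]. \label{eq:tele}
\end{align}

\subsubsection{Residual entropy}
Let $e_i=h(Y_{i+1}^n|MX^nF_i)$, with $e_n=0$, and let
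\begin{align}
\ell_i\equiv h_0-h(Z_i|\Xi_i)=I(Z_i;Y_{i+1}^n|MX^nF_{i-1})\ge0.
\end{align}
The record $F_i$ contains $Z_i$, and $h(Y_i|\Xi_i)=h_0$. Therefore,
\begin{align}
\ell_i\le h(Y_{i+1}^n|MX^nF_{i-1})-e_i=e_{i-1}-h_0-e_i.
\end{align}
As $e_0\le h(Y^n|M)=h(Y^n)-nR$, the power constraints give
\begin{align}
\frac1n\sum_{i=1}^n\ell_i\le-\frac12\log\Delta,\qquad \Delta\equiv\frac{e^{2R}}{1+(\sqrt b+\sqrt S)^2}. \label{eq:ell}
\end{align}
In particular, $\Delta\le1$.

\subsubsection{Correlating the noises}
Given $\Xi_i$, the variable $Z_i$ has a density. Write $Z_i=\Psi(G_i)$, where $\Psi$ is increasing and depends on $\Xi_i$, and $G_i$ is standard normal and independent of $\Xi_i$. Gaussian integration by parts, Jensen's inequality, and a change of variables give, as in \cite{Talagrand},
\begin{align}
\E[G_iZ_i]\ge\E\Psi'(G_i)\ge\exp\big(\E\log\Psi'(G_i)\big)=e^{-\ell_i}.
\end{align}
By \eqref{eq:ell}, the average of $\E[G_iZ_i]$ over $i$ is at least $\sqrt\Delta$.

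Put $\alpha=\sqrt{ab\Delta}/(1+s)\le\frac12$ and
\begin{align}
\widetilde W_i=\sqrt b\,X_i+\alpha G_i+\sqrt{1-\alpha^2}\,N_i'.
\end{align}
The pairs $(\Xi_i,\widetilde W_i)$ and $(\Xi_i,W_i)$ have the same distribution. Thus the $i$th term of the sum in \eqref{eq:tele} is at most
\begin{align}
I(M;\widetilde W_i|\Theta_iZ_i)\le h(\widetilde W_i-\xi Z_i)-h_0-\tfrac12\log(1-\alpha^2).
\end{align}
Furthermore, $\E(\widetilde W_i-\xi Z_i)^2=\E(W_i-\xi Z_i)^2-2\alpha\xi\,\E[G_iZ_i]$. By \eqref{eq:regress}, the average of this quantity is at most $\frac{1+s}{1+a}(1-2\alpha^2)$. Substituting in \eqref{eq:tele},
\begin{align}
R\le\cc(s)+\frac12\log\frac{1-2\alpha^2}{1-\alpha^2}\le\cc(s)-\frac{\alpha^2}2.
\end{align}
Since $R+\alpha^2/2$ is continuous and increasing in $R$, the theorem follows from Fano's inequality. \qed

\section{Positive Results}
\label{sec:positive}

\subsection{Entanglement Advantage}

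Our main result is the following.

\begin{theorem}[Entanglement advantage]
\label{th:main}
For all $b,a_0,S_0>0$, there exist $\omega_0,c_1>0$ with the following property. If $0<a\le a_0$, $S\ge S_0$, and $\omega\le\omega_0$, then the unit-delay Gaussian relay channel \eqref{eq:channel} satisfies
\begin{align}
C+c_1\omega\le\CET\le I_{\rm cut}-c_1\omega.
\end{align}
\end{theorem}

The proof compares two bounds. The first holds for every unassisted code.

\begin{proposition}[Classical bound]
\label{pr:classical}
Fix $b,a_0>0$. As $\omega\to0$, uniformly over $0<a\le a_0$ and $S>0$,
\begin{align}
C=\cc(s)-\frac\omega2\big(1+O(\omega^{1/14})\big).
\end{align}
\end{proposition}

The second has a parameter $\nu>0$ that controls the amount of entanglement. Define
\begin{align}
\Gamma\equiv\frac{(\nu+1)^{2(\nu+1)}}{\nu^{2\nu}},\qquad
\kappa\equiv\Big(\nu+\frac12\Big)\log\Big(1+\frac1\nu\Big),\qquad
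\eta\equiv\frac v\kappa. \label{eq:params}
\end{align}
Note that $\kappa>1$, hence $0<\eta<1$.

\begin{proposition}[Entangled rate]
\label{pr:quantum}
Fix $b,a_0,\nu>0$ and $\theta_0\in(0,1)$. As $\omega\to0$, uniformly over $0<a\le a_0$ and all $S$ with $\tau\Gamma\le\theta_0$,
\begin{align}
\CET\ge\cc(s)-\frac\omega2\left(\frac{\Gamma(1-\eta)}{1-\tau\Gamma\eta}+o(1)\right). \label{eq:quantum}
\end{align}
\end{proposition}

The propositions are proved in Subsections~\ref{sub:classical} and \ref{sub:quantum}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\tau\le\tau_0\equiv(1+b)/(1+b+S_0)<1$ and $\eta\ge\eta_0\equiv1/((1+a_0+b)\kappa)$. As $\nu\to0$, the quantity $\eta_0$ is of order $1/\log(1/\nu)$, whereas $\Gamma-1=O(\nu\log(1/\nu))=o(\eta_0)$. For small $\nu$, therefore, $\tau_0\Gamma<1$ and
\begin{align}
\frac{\Gamma(1-\eta)}{1-\tau\Gamma\eta}\le\frac{\Gamma(1-\eta_0)}{1-\tau_0\Gamma\eta_0}=1-(1-\tau_0)\eta_0+o(\eta_0)<1.
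\end{align}
Fix such a $\nu$. The two propositions give the first inequality of the theorem.

For small $\omega$ we have $S\ge a$, so $I_{\rm cut}=\cc(s)$. By \eqref{eq:CF}, $e^{2\CET}\ge(1+s)e^{-\omega}$. Since $1+(\sqrt b+\sqrt S)^2\le2(1+b+S)$, Theorem~\ref{th:negative} gives $I_{\rm cut}-\CET\ge bv\,e^{-\omega}\omega/4$.
\end{proof}

Letting $S\to\infty$ in Theorem~\ref{th:negative} and the two propositions gives explicit constants.

\begin{corollary}[Relay power saving]
\label{co:power}
Fix $a,b>0$ and let $\gamma(s)\equiv\inf_{\nu>0}\Gamma(1-\eta)$. Then $\gamma(s)<1$, and as $S\to\infty$,
\begin{align}
I_{\rm cut}-C&=\big(1+o(1)\big)\frac a{2S},\\
\Big(\frac b{1+s}-o(1)\Big)\frac a{2S}\le I_{\rm cut}-\CET&\le\big(\gamma(s)+o(1)\big)\frac a{2S}.
\end{align}
\end{corollary}

Thus, to match an entangled relay, an unassisted relay asymptotically needs at least $1/\gamma(s)$ times as much power. Table~\ref{tab:gain} lists some values.

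\begin{table}[ht]
\centering
\caption{Asymptotic Saving in Relay Power}
\label{tab:gain}
\begin{tabular}{c|c|c|c}
$s=a+b$ & choice of $\nu$ & $\gamma(s)$ is at most & saving is at least\\ \hline
$0.01$ & $0.1$ & $0.610$ & $2.1$ dB\\
$0.1$ & $0.03$ & $0.676$ & $1.7$ dB\\
$1$ & $0.005$ & $0.867$ & $0.6$ dB\\
$10$ & $0.0004$ & $0.984$ & $0.07$ dB
\end{tabular}
\end{table}

\begin{remark}
Now fix $b,S$ and let $a\to0$. The relay adds $\frac{a}{2(1+b)}(1-\tau)+o(a)$ to the direct capacity $\cc(b)$ without assistance. With entanglement, the factor $1-\tau$ improves to at least $(1-\tau\Gamma)/(1-\tau\Gamma\eta)$, for any $\nu$ with $\tau\Gamma<1$. In this limit the relay's contribution grows by at least $7\%$ for $b=S=1$ (take $\nu=0.001$), and by at least $14\%$ for $b=0.1$, $S=1$ (take $\nu=0.003$).
\end{remark}

\subsection{Classical Bound}
\label{sub:classical}

We prove Proposition~\ref{pr:classical}. The lower bound on $C$ is \eqref{eq:CF}. For the upper bound, fix an unassisted code. Here and in Appendices~\ref{app:posterior} and \ref{app:transport}, letters such as $X,Z,W,Y$ denote $n$-vectors. The parameter $\omega$ is small, and implied constants depend only on $b$ and $a_0$. Let
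\begin{align}
\delta\equiv\cc(s)-\frac1nI(X;Y).
\end{align}
By Fano's inequality, it suffices to prove $\delta\ge\frac\omega2(1-O(\omega^{1/14}))$. We may therefore assume that $\delta\le\omega/2$. Set
\begin{align}
f=\omega^{1/7},\qquad\varepsilon=\omega^2.
\end{align}

\subsubsection{Nearly Gaussian outputs}
Let $P=\frac1n\E\|X\|^2\le1$. The vector $T^\circ=(\sqrt aZ+\sqrt bW)/\sqrt s$ is a sufficient statistic of $(Z,W)$ for $X$. It equals $\sqrt sX$ plus standard normal noise. Since $Y$ is a function of $(Z,W)$, we have $I(X;T^\circ)\ge n(\cc(s)-\delta)$. A direct computation gives
\begin{align}
0\le D^\circ\equiv D\big(p_{T^\circ}\|\mathcal N(0,(1+s)I)\big)=n\cc(s)-I(X;T^\circ)-\frac{nsv}2(1-P).
\end{align}
Hence
\begin{align}
D^\circ\le n\delta,\qquad 1-P=O(\omega). \label{eq:Dcirc}
\end{align}
By the chain rule and \eqref{eq:mean}, $\sum_i\E\big(\E[X_i|T^{\circ\,i-1}]\big)^2=O(n\omega)$. By sufficiency, these conditional means equal $\E[X_i|Z^{i-1},W^{i-1}]$. Since $V_i$ is a function of $Z^{i-1}$, the Cauchy--Schwarz inequality gives $\sum_i\E[X_iV_i]=O(n\sqrt{S\omega})$. Therefore,
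\begin{align}
\frac1n\E\|Y\|^2\le(1+b+S)\big(1+O(\sqrt\omega)\big). \label{eq:Ypower}
\end{align}

\subsubsection{Separating the signals on a sparse set}
Let $\cE$ contain each time index independently with probability $f$, independently of everything else. Split $N_i'=N_{i,1}'+N_{i,2}'$ into independent normal variables of variances $\varepsilon$ and $1-\varepsilon$. Let $N_i''$ be fresh normal noise of variance $\varepsilon$. Define
\begin{align}
\Omega&\equiv\big((Y_i)_{i\notin\cE},\ (V_i+N'_{i,1})_{i\in\cE},\ (Z_i+N_i'')_{i\in\cE}\big),\\
\overline W&\equiv\big(\sqrt bX_i+N'_{i,2}\big)_{i\in\cE}.
\end{align}
Given $\cE$, the output $Y$ is a function of $(\Omega,\overline W)$. Further define
\begin{align}
(T_i,s_i)\equiv\begin{cases}(\sqrt aZ_i+\sqrt bW_i,\ s),&i\notin\cE,\\ (\sqrt aZ_i,\ a),&i\in\cE.\end{cases}
\end{align}
Then $T_i$ equals $s_iX_i$ plus normal noise of variance $s_i$. Given $\cE$, the observation $\Omega$ is generated from $(Z,W_{\cE^c})$ and independent noise, and $T$ is a sufficient statistic of $(Z,W_{\cE^c})$. Thus $X-T-\Omega$ is a Markov chain given $\cE$. Let
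\begin{align}
L\equiv\frac1nI(X;T|\Omega\,\cE).
\end{align}

We have
\begin{align}
I(X;T|\cE)\le n\big[(1-f)\cc(s)+f\cc(a)\big]. \label{eq:IT}
\end{align}
Next, subtract $\xi(Z_i+N_i'')$ from $\overline W_i$ and apply \eqref{eq:regress}. The noise in $\overline W$ is independent of $(X,\Omega)$ given $\cE$, so
\begin{align}
I(X;\overline W|\Omega\,\cE)\le nf\big[\cc(s)-\cc(a)+O(\varepsilon)\big].
\end{align}
Since $I(X;Y)\le I(X;T|\cE)-nL+I(X;\overline W|\Omega\,\cE)$, we obtain
\begin{align}
L\le\delta+O(\omega^2). \label{eq:L}
\end{align}
It remains to bound $L$ from below.

\subsubsection{Entropy of the sufficient statistic}
For $i\notin\cE$, we have $T_i=\sqrt aZ_i+\sqrt b(Y_i-V_i)$, where $V_i$ depends only on $Z^{i-1}$. Given $(\Omega,\cE)$, the map $Z\mapsto T$ is thus a triangular bijection that multiplies Lebesgue measure by $a^{n/2}$. Consequently,
\begin{align}
h(T|\Omega\,\cE)=\frac n2\log a+h(Z\,\Omega|\cE)-h(\Omega|\cE).
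\end{align}
Given $Z$, the components of $\Omega$ are shifts of $W_{\cE^c}$ and of $2|\cE|$ independent noises of variance $\varepsilon$. Using $h(Z,W)=2nh_0+I(X;T^\circ)$, we get
\begin{align}
h(Z\,\Omega|\cE)&\ge h(Z,W)-f\sum_ih(W_i)+nf\log(2\pi e\varepsilon)\nonumber\\
&\ge n\big[2h_0+\cc(s)-O(f\log(1/\omega))\big].
\end{align}
By \eqref{eq:Ypower} and $S\le a_0/\omega$, we also have $h(\Omega|\cE)\le n[h_0+\cc(b+S)+O(f\log(1/\omega))]$. Together,
\begin{align}
\frac1nh(T|\Omega\,\cE)-h_0\ge\frac12\log\frac\omega v-O\big(f\log(1/\omega)\big). \label{eq:entropyT}
\end{align}

\subsubsection{Posterior covariance}
Let $\Sigma\equiv\operatorname{Cov}(X|T,\cE)$. The first lemma shows that removing $W$ on the sparse set $\cE$ leaves the codeword uncertain in almost every direction.

\begin{lemma}
\label{le:posterior}
If $\delta\le\omega/2$, then
\begin{align}
\frac1n\E\Tr\Sigma\le v+f,\qquad \frac1n\E\log\det(\Sigma+\varepsilon I)\ge\log v-O(\omega^{1/14}).
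\end{align}
\end{lemma}

The proof is given in Appendix~\ref{app:posterior}.

\subsubsection{Transport inequality}
The second lemma converts uncertainty about $T$ into a loss of information about $X$.

\begin{lemma}
\label{le:transport}
For every integer $k\ge1$,
\begin{multline}
\sqrt{2L\Big(1+\frac1k\Big)\frac{\E\Tr\Sigma}n}+\varepsilon\sqrt{\frac{\E\|T\|^2}n}\\
\ge\exp\Big(\frac{\E\log\det(\Sigma+\varepsilon I)+h(T|\Omega\,\cE)}n-h_0-kL\Big).
\end{multline}
\end{lemma}

The proof is given in Appendix~\ref{app:transport}. Take $k=\lceil\omega^{-1/2}\rceil$. Then $kL=O(\sqrt\omega)$ by \eqref{eq:L}, and $\E\|T\|^2\le n(s^2+s)$. Substituting \eqref{eq:entropyT} and Lemma~\ref{le:posterior},
\begin{align}
\sqrt{2Lv}\,\big(1+O(\omega^{1/7})\big)+O(\omega^2)\ge\sqrt{v\omega}\,\big(1-O(\omega^{1/14})\big).
\end{align}
Hence $L\ge\frac\omega2(1-O(\omega^{1/14}))$, and Proposition~\ref{pr:classical} follows from \eqref{eq:L}. \qed

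\subsection{Given Entanglement}
\label{sub:quantum}

We prove Proposition~\ref{pr:quantum}. Let
\begin{align}
R_0\equiv\cc\Big(\frac S{1+b}\Big)=\frac12\log\frac1\tau. \label{eq:R0}
\end{align}

\subsubsection{Prescribing a hash of the outcomes}
A party cannot choose the outcomes of its measurements. It can, however, choose a hash of them, provided that the hash is nearly independent of the purifying system.

\begin{lemma}
\label{le:hash}
Let $\widehat Z_1,\ldots,\widehat Z_n$ be i.i.d.\ on a finite set. Given $\widehat Z^n=z^n$, let the finite-dimensional pairs $B_iQ_i$ be in the product of pure states $\ket{\phi_{z_i}}$. In the \emph{ideal experiment}, $B_i$ is measured with a finite-outcome measurement that depends on $z_i$, giving $U_i$.

Let $\mathsf g$ be a uniformly random function from outcome sequences to a set $\mathcal L_n$. Suppose that $|\mathcal L_n|=1$ or $\limsup\frac1n\log|\mathcal L_n|<H(U|\widehat ZQ)$. Then there are measurements on $B^n$, depending on $(\mathsf g,l,z^n)$ and with outcome $U^n$, for which the following holds. If $l\in\mathcal L_n$ is uniform and independent, the state of $(\mathsf g,l,U^n,\widehat Z^n,Q^n)$ is within trace distance $o(1)$ of the state of $(\mathsf g,\mathsf g(U^n),U^n,\widehat Z^n,Q^n)$ in the ideal experiment.
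\end{lemma}

The proof is given in Appendix~\ref{app:hash}.

\subsubsection{Compress-forward with a quantum hint}
We apply Lemma~\ref{le:hash} once at the sender and once at the relay.

\begin{lemma}
\label{le:coding}
Let $X$ take finitely many values, with $\E X^2<1$. Given $X=x$, let a finite-dimensional system $B$ be in the state $\rho_x$, independently of the channel noises, and put $\rho=\E\rho_X$. Let $\widehat Z$ be a finite quantization of $Z$. Let $U$ be the outcome of a finite-outcome measurement on $B$ that depends on $\widehat Z$. If
\begin{align}
H(U|W)-H(U|\widehat Z)+H(\rho)<R_0, \label{eq:link}
\end{align}
then $\CET\ge I(X;UW)-I(X;B)$.
\end{lemma}

\begin{proof}
Let $0<R<I(X;UW)-I(X;B)=H(X|B)-H(X|UW)$. Choose $R'>H(X|UW)$ with $R+R'<H(X|B)$. All hash functions below are independent and uniformly random. They form part of a common randomness, together with uniform indices $l_1$ and $l_2$. The rate of a hash is $\frac1n$ times the logarithm of its range size. We first describe one block.

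\emph{Sender.} The transmitters share $n$ copies of a purification of $\rho$. There is a measurement on $A$ that has outcome $X$ and leaves $B$ in the state $\rho_X$ \cite{HJW}. Take hashes $\mathsf g_0,\mathsf g_1$ of $X^n$, of rates $R,R'$. Apply Lemma~\ref{le:hash} to the pair $(\mathsf g_0,\mathsf g_1)$, with $A$ as the measured system, $B$ as the purifying system, and trivial $\widehat Z$. The sender prescribes the hash value $(M,l_1)$ and transmits the outcome $X^n$.

Up to trace distance $o(1)$, we may now assume that the pairs $(X_i,B_i)$ are i.i.d.\ as in the statement, with $M=\mathsf g_0(X^n)$ and $l_1=\mathsf g_1(X^n)$. Later operations do not increase this error.

\emph{Relay.} Given $\widehat Z^n=z^n$, the systems $B_i$ are independent, in the states $\E[\rho_X|\widehat Z=z_i]$. Let $Q_i$ purify $B_i$. By \cite{HJW}, the joint state of $(X_i,W_i,B_i)$ given $z_i$ can be produced by measuring $Q_i$ and adding noise. Moreover,
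\begin{align}
H(U|\widehat ZQ)\ge H(U|\widehat Z)-H(Q|\widehat Z)=H(U|\widehat Z)-H(B|\widehat Z)\ge H(U|\widehat Z)-H(\rho).
\end{align}
By \eqref{eq:link}, we can choose hashes $\mathsf g_2,\mathsf g_3$ of $U^n$ whose rates add up to more than $H(U|W)$, such that $\mathsf g_2$ satisfies the hypothesis of Lemma~\ref{le:hash} and $\mathsf g_3$ has rate below $R_0$. At the end of the block, the relay prescribes the value $l_2$ for $\mathsf g_2$, obtains $U^n$, and computes $J=\mathsf g_3(U^n)$.

The variables $X^n,W^n,M,l_1$ are obtained by processing $(\widehat Z^n,Q^n)$ with the hashes $\mathsf g_0,\mathsf g_1$. Up to a further error $o(1)$, we may thus assume that the triples $(X_i,W_i,U_i)$ are i.i.d.\ and independent of the hash functions, with
\begin{align}
M=\mathsf g_0(X^n),\quad l_1=\mathsf g_1(X^n),\quad l_2=\mathsf g_2(U^n),\quad J=\mathsf g_3(U^n).
\end{align}

\emph{Destination.} Suppose that it knows $(W^n,J)$. By the random-binning proof of the Slepian--Wolf theorem \cite{SW}, it recovers $U^n$ from $(W^n,l_2,J)$, and then $X^n$ from $(U^n,W^n,l_1)$, with error probability $o(1)$. It outputs $\mathsf g_0(X^n)$.

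\emph{Delivering $J$.} Use a fixed number of blocks, with independent resources and a dummy message in the last block. The relay sends each index $J$ during the next block, which respects strict causality. It uses a random Gaussian codebook of power slightly below $1$. The sequence $W^n$ of that block is independent of $J$ and, up to error $o(1)$, is i.i.d.\ with variance below $1+b$. For a Gaussian input, Gaussian noise minimizes the mutual information at a given noise variance. Since $J$ has rate below $R_0$, the destination can decode it treating $W^n$ as noise. Subtracting the relay's codeword then gives $W^n$.

A codeword that violates a power constraint is replaced by zero, which happens with probability $o(1)$. Finally, fix the common randomness and let the number of blocks grow.
\end{proof}

\subsubsection{Choice of the hint}
Fix $\Gamma'>\Gamma$ and $\kappa'>\kappa$, with $\theta_0\Gamma'/\Gamma<1$. The shared state will be a truncated two-mode squeezed state. Namely, let $\lambda=\nu/(\nu+1)$, and let $\rho$ be diagonal in a basis $\ket0,\ldots,\ket{d-1}$, with eigenvalues
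\begin{align}
p_j=\frac{(1-\lambda)\lambda^j}{1-\lambda^d}.
\end{align}
Let $\varphi_j$ be the real orthonormal Hermite functions, scaled so that $\varphi_0^2$ is the standard normal density. They satisfy $y\varphi_j(y)=\sqrt{j+1}\,\varphi_{j+1}(y)+\sqrt j\,\varphi_{j-1}(y)$. The homodyne measurement of a state $\varrho$ has a real outcome $K_0$ with density $\sum_{j,l}\varrho_{jl}\varphi_j\varphi_l$.

In the state $\rho$, the outcome has mean zero and variance $w_d=\sum_jp_j(2j+1)$, which tends to $2\nu+1$ as $d\to\infty$. By Mehler's formula, $\sum_{j\ge0}(1-\lambda)\lambda^j\varphi_j^2$ is the $\mathcal N(0,2\nu+1)$ density. The density of $K_0$ is at most $(1-\lambda^d)^{-1}$ times this one, so their relative entropy tends to zero. Hence $h(K_0)\to h_0+\frac12\log(2\nu+1)$. Since $e^{2H(\rho)}\to\Gamma$,
\begin{align}
\Gamma_d\equiv w_d\exp\big(2H(\rho)+2h_0-2h(K_0)\big)\longrightarrow\Gamma.
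\end{align}

Let $\Lambda$ be the symmetric matrix whose only nonzero entries are
\begin{align}
\Lambda_{j,j+1}=\Lambda_{j+1,j}=\frac{\sqrt{j+1}\,(p_j-p_{j+1})}{\log(1/\lambda)},\qquad0\le j\le d-2.
\end{align}
For small $|u|$, the matrix $\rho+u\Lambda$ is a state. In this state, $\E K_0=u\beta_d$, where
\begin{align}
\beta_d\equiv\frac2{\log(1/\lambda)}\sum_{j=0}^{d-2}(j+1)(p_j-p_{j+1})\longrightarrow\frac2{\log(1/\lambda)}.
\end{align}
The second-order expansion of the relative entropy gives, for fixed $d$,
\begin{align}
D(\rho+u\Lambda\|\rho)=\frac{u^2}2\sum_{j\ne l}\Lambda_{jl}^2\,\frac{\log p_j-\log p_l}{p_j-p_l}+O(|u|^3)=\frac{u^2\beta_d}2+O(|u|^3). \label{eq:BKM}
\end{align}

Let $X$ be standard normal, let $\chi(x)$ be $x$ clipped to $[-d,d]$, and put $\chi_d=\E[X\chi(X)]$. Then $\chi_d\to1$, so $\kappa_d\equiv w_d/(\chi_d^2\beta_d)\to\kappa$. Fix $d$ with $\Gamma_d<\Gamma'$ and $\kappa_d<\kappa'$. For $\sigma>0$ and small $u>0$, set
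\begin{align}
\rho_x=\rho+u\chi(x)\Lambda,\qquad K=\frac{\sigma K_0}{\sqrt{w_d}},\qquad U=Z+K,
\end{align}
where $K_0$ is measured on $\rho_X$. Thus $K$ plays the role of the quantization error. The average state is $\rho$, so $\E K^2=\sigma^2$. The correlation with the signal is $\mu\equiv\E[XK]=\sigma u\chi_d\beta_d/\sqrt{w_d}$. Using $I(X;B)=\E D(\rho_X\|\rho)$ and \eqref{eq:BKM}, we obtain
\begin{align}
h(K)-H(\rho)=h_0+\frac12\log\frac{\sigma^2}{\Gamma_d},\qquad I(X;B)\le\frac{\kappa'\mu^2}{2\sigma^2}. \label{eq:hint}
\end{align}
Every sufficiently small positive value of $\mu/\sigma$ is realized by some $u$, and \eqref{eq:hint} then holds.

\subsubsection{Discretization}
We claim that $I(X;UW)-I(X;B)$ is achievable for these continuous variables if, for some constant $\xi'$,
\begin{align}
h_0+\frac12\log\E(U-\xi'W)^2-h(K)+H(\rho)+I(X;B)<R_0. \label{eq:linkcont}
\end{align}
Let $q_m$ round toward zero onto $2^{-m}\mathbb Z\cap[-m,m]$. Apply Lemma~\ref{le:coding} with input $X_m=q_m(X)$, channel outputs $Z_m,W_m$, and
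\begin{align}
\widehat Z_m=q_m(Z_m),\qquad U_m=\widehat Z_m+q_m(K),
\end{align}
where $K$ is now measured on $\rho_{X_m}$. We have $\E X_m^2<1$. Since $q_m$ and $\chi$ are odd, the average state and the distribution of $K$ are unchanged.

As $m\to\infty$, the triple $(X_m,U_m,W_m)$ converges to $(X,U,W)$ in distribution and in second moments. Lower semicontinuity gives $\liminf I(X_m;U_mW_m)\ge I(X;UW)$, and bounded convergence gives $I(X_m;B)\to I(X;B)$. Adding a uniform dither of width $2^{-m}$ to $U_m$ shows that
\begin{align}
H(U_m|W_m)-m\log2\le h_0+\tfrac12\log\E(U-\xi'W)^2+o(1).
\end{align}
By the Holevo bound, $H(U_m|\widehat Z_m)\ge H(q_m(K))-I(X_m;B)$. Finally, $H(q_m(K))-m\log2\to h(K)$, because $K$ has a continuous density with Gaussian tails. Hence \eqref{eq:linkcont} implies \eqref{eq:link} for large $m$, which proves the claim.

\subsubsection{Rate evaluation}
Let $\theta=\tau\Gamma'$, which is bounded away from $1$. Let $\eta'=v/\kappa'$ and $z=(1+s)/(1+b)$. Choose
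\begin{align}
\sigma^2=\frac{z\theta}{1-\theta},\qquad \pi_0=1+\sigma^2(1-\eta'),\qquad\mu=\frac{\sqrt a\,\sigma^2\eta'}{\pi_0}.
\end{align}
Note that $vaz\theta=\omega\Gamma'$. Thus $a\sigma^2=O(\omega)$ and $\mu^2/\sigma^2=O(\omega)$. For small $\omega$, \eqref{eq:hint} applies and gives $I(X;B)=O(\omega)$.

For $\xi'=\sqrt{ab}/(1+b)$,
\begin{align}
\E(U-\xi'W)^2=z+\sigma^2+\frac{2\mu\sqrt a}{1+b}=\frac{\sigma^2}\theta\big(1+O(\omega)\big).
\end{align}
The left-hand side of \eqref{eq:linkcont} is therefore
\begin{align}
\frac12\log\frac{\Gamma_d}\theta+O(\omega)=R_0-\frac12\log\frac{\Gamma'}{\Gamma_d}+O(\omega),
\end{align}
which is below $R_0$ for small $\omega$.

Next, $U$ equals $(\sqrt a+\mu)X$ plus a noise of variance at most $1+\sigma^2$ that is uncorrelated with $X$ and $N'$. Since $X$ is Gaussian, linear estimation gives $I(X;UW)\ge\cc(b+a')$, where
\begin{align}
a'\equiv\frac{(\sqrt a+\mu)^2}{1+\sigma^2}=\frac{a(1+\sigma^2)}{\pi_0^2}.
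\end{align}
We have $|a'-a|\le a\sigma^2=O(\omega)$ and $a'-\mu^2/(\eta'\sigma^2)=a/\pi_0$. Expanding $\cc$ around $s$,
\begin{align}
\CET\ge\cc(s)+\frac v2\Big(a'-a-\frac{\mu^2}{\eta'\sigma^2}\Big)-O(\omega^2)=\cc(s)-\frac{va}2\Big(1-\frac1{\pi_0}\Big)-O(\omega^2).
\end{align}
As $z\ge1$,
\begin{align}
1-\frac1{\pi_0}=\frac{z\theta(1-\eta')}{1-\theta+z\theta(1-\eta')}\le\frac{z\theta(1-\eta')}{1-\theta\eta'}.
\end{align}
Consequently,
\begin{align}
\CET\ge\cc(s)-\frac\omega2\cdot\frac{\Gamma'(1-\eta')}{1-\tau\Gamma'\eta'}-O(\omega^2).
\end{align}
All estimates are uniform over the stated range of $(a,S)$. Since $\Gamma'$ and $\kappa'$ may be arbitrarily close to $\Gamma$ and $\kappa$, Proposition~\ref{pr:quantum} follows. \qed

\subsection{Noiseless Relay Link and Finite Alphabets}

In the Gaussian version of Cover's model \cite{Cover,WBO}, the destination receives $W^n$ and an index $J$ chosen by the relay after observing $Z^n$. The index takes at most $e^{nR_0}$ values. No part of this channel acts jointly on the two transmissions.

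\begin{corollary}
\label{co:primitive}
Define $S$ from $R_0$ by \eqref{eq:R0}. Then Propositions~\ref{pr:classical} and \ref{pr:quantum}, and the inequality $\CET\ge C+c_1\omega$ of Theorem~\ref{th:main}, hold for the noiseless-link model under the same hypotheses.
\end{corollary}

\begin{proof}
The scheme of Lemma~\ref{le:coding} uses the relay's transmitter only to deliver $J$. For the classical bound, take $V=0$, replace $I(X;Y)$ by $I(X;WJ)$, and include $J$ in $\Omega$. The Markov chain and \eqref{eq:L} are unaffected. In the entropy estimate, $\cc(b+S)$ is replaced by $\cc(b)$, and conditioning on $J$ costs at most $nR_0$. Since $\cc(b)+R_0=\cc(b+S)$, inequality \eqref{eq:entropyT} still holds. The remaining steps are unchanged.
\end{proof}

We can now answer the question of \cite{MP} in its original setting.

\begin{corollary}
There is a unit-delay relay channel with finite alphabets and no cost constraints whose capacity is strictly increased by entanglement between the sender and the relay.
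\end{corollary}

\begin{proof}
Take a noiseless-link channel on which the scheme of Lemma~\ref{le:coding} achieves a rate $R>C$. Fix one such code, with length $n$ and error probability $P_e$ satisfying $(1-P_e)nR-\log2>nC$. Define a finite channel whose single use simulates one block. Its inputs are a codeword of this code and an index $j$. The relay observes $\widehat Z^n$. The destination observes $j$ and the finite table $(\mathrm{Dec}(W^n,j'))_{j'}$ of decoder outputs.

Every unassisted code for this channel gives a code for the Gaussian one, so its unassisted capacity is at most $nC$. With entanglement, run the fixed code in every use, and let the relay send its index in the following use. This creates a memoryless channel from $M$ to its estimate. By Fano's inequality, its capacity is at least $(1-P_e)nR-\log2$.
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

\subsection{Summary}

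An entanglement advantage in relaying requires neither zero delay nor a channel that checks a game. It appears on the ordinary Gaussian relay channel when the relay--destination link is strong enough or the sender--relay link is weak enough. In these regimes, the differences $\CET-C$ and $I_{\rm cut}-\CET$ are both of order $\omega$.

The calculation also shows where the advantage comes from. Controlling the hint's measurement outcome uses $\frac12\log\Gamma$ of the relay's link rate. In return, the effective quantization noise is multiplied by $1-\eta$, after accounting for the sender's rate loss $I(X;B)$. For a weakly entangled state, the cost is of order $\nu\log(1/\nu)$ and the benefit is of order $1/\log(1/\nu)$. An arbitrarily small entanglement entropy per channel use therefore suffices, with $\omega_0$ and $c_1$ depending on it.

\subsection{Coding and Converse Methods}

The proof of Lemma~\ref{le:coding} follows the random-binning method of Yassaee, Aref, and Gohari \cite{YAG}. The relay's step is a form of Winter's measurement compression \cite{Winter,WHBH}, and is related to Pereg's measure-forward strategy for quantum relay channels \cite{Pereg}. In our setting the channel carries no quantum system, so the hint must be prepared by steering. Replacing post-selection by a local isometry, as in Lemma~\ref{le:hash}, is a standard use of Uhlmann's theorem; see, e.g., \cite{JPY}.

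The telescoping step in Theorem~\ref{th:negative} follows the auxiliary-variable identification of \cite{EGN}. Choosing a joint law for the noises goes back to Sato \cite{Sato}, and optimal transport was applied to Cover's problem in \cite{BWO}. For the noiseless-link model at large $R_0$, the bound of \cite[Prop. 2]{EGN} certifies a fraction $b/(1+s)$ of the compress-forward gap. This is the same fraction that Corollary~\ref{co:power} gives for entangled transmitters, and it is smaller than $\gamma(s)$. The separation therefore needs the sharper classical estimate of Proposition~\ref{pr:classical}.

\subsection{Future Directions}

Corollary~\ref{co:power} places the asymptotic entangled gap between $b/(1+s)$ and $\gamma(s)$ times the classical one, and its exact value is open. Our estimates do not show whether entanglement helps when $\omega$ is moderate. It would also be useful to know how much of the gain survives with noisy entangled states, or with measurements that act on only a few copies at a time.

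\appendices

\section{Proof of Lemma~\ref{le:posterior}}
\label{app:posterior}

Put $t=\omega^{3/7}$ and $v_a=1/(1+a)$. Linear estimation of $X_i$ from $T_i$, and concavity in the input power, give
\begin{align}
\frac1n\E\Tr\Sigma\le(1-f)v+fv_a\le v+f. \label{eq:trace}
\end{align}
For the determinant, we show that the outputs remain nearly Gaussian when every SNR $s_i$ is raised by $t$.

\subsection{A Scalar Inequality}

Let $X_0$ be a finitely supported real variable with second moment $P_0$, and let $Y_0=\sqrt rX_0+N$. Define
\begin{align}
\mathsf d(r)\equiv D\big(p_{Y_0}\|\mathcal N(0,1+r)\big)=\cc(r)-I(X_0;Y_0)+\frac{r(P_0-1)}{2(1+r)}.
\end{align}
We use two known facts. First, entropy contraction along the Ornstein--Uhlenbeck semigroup \cite{Gross} gives
\begin{align}
\mathsf d(r')\le\frac{r'(1+r)}{r(1+r')}\,\mathsf d(r),\qquad 0<r'\le r. \label{eq:OU}
\end{align}
Second, the third derivative of $I(X_0;Y_0)$ in $r$ is $\frac12\E[2M_2^3-M_3^2]$, where $M_j$ is the $j$th central moment of $X_0$ given $Y_0$ \cite{GWSV}. Since $X_0-\E[X_0|Y_0]=(\E[N|Y_0]-N)/\sqrt r$, this derivative is $O(r^{-3})$. Hence $|\mathsf d'''(r)|=O(1+P_0)$ for $r\ge b/2$.

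Let $c_0=b/(2(1+a_0+b)^2)$. For $t\le b/2$, \eqref{eq:OU} implies $\mathsf d(a+t)\le(1-c_0)\mathsf d(s)$. Put $x=c_0f/2\le1$ and $\zeta=t/x=O(\omega^{2/7})$. Quadratic interpolation at $s$, $s-\zeta$, and $s-2\zeta$ gives
\begin{align}
\mathsf d(s+t)=(1+x)\Big(1+\frac x2\Big)\mathsf d(s)-x(2+x)\mathsf d(s-\zeta)+\frac{x(1+x)}2\mathsf d(s-2\zeta)+O\big(t\zeta^2(1+P_0)\big).
\end{align}
The second and third terms have a nonpositive sum, because $\mathsf d$ is nonnegative and nondecreasing. The first coefficient is at most $1+c_0f$, and $t\zeta^2=O(\omega)$. Since $(1-f)(1+c_0f)+f(1-c_0)\le1$, we conclude that
\begin{align}
(1-f)\mathsf d(s+t)+f\mathsf d(a+t)\le\mathsf d(s)+O\big(\omega(1+P_0)\big). \label{eq:scalar}
\end{align}

\subsection{Tensorization}

Let $T_i^+$ be $\sqrt{s_i+t}\,X_i$ plus independent standard normal noise. Let $D^+$ be the relative entropy of $T^+$ with respect to $\prod_i\mathcal N(0,1+s_i+t)$, conditioned on $\cE$.

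Replace the outputs $T_i^\circ$ by $(\mathbf 1\{i\in\cE\},T_i^+)$ one coordinate at a time, changing the product reference distribution accordingly. By the chain rule, the $i$th replacement changes the relative entropy by the expectation of
\begin{align}
(1-f)\mathsf d(s+t)+f\mathsf d(a+t)-\mathsf d(s),
\end{align}
where $\mathsf d$ is computed for the conditional law of $X_i$ given the other $n-1$ outputs. Summing \eqref{eq:scalar} over $i$ and using \eqref{eq:Dcirc} gives $D^+\le D^\circ+O(n\omega)=O(n\omega)$. Since $1-P=O(\omega)$, expanding $D^+$ yields
\begin{align}
\frac1nI(X;T^+|\cE)\ge(1-f)\cc(s+t)+f\cc(a+t)-O(\omega). \label{eq:Iplus}
\end{align}

\subsection{Eigenvalue Bound}

For inference about $X$, observing $T^+$ is equivalent to observing $T$ together with $\sqrt tX+N^+$, where $N^+$ is fresh standard normal noise. Given $(T,\cE)$, the latter observation carries information at most $\frac12\E\log\det(I+t\Sigma)$. Let $\lambda$ now denote a uniformly chosen eigenvalue of $\Sigma$. Subtracting \eqref{eq:IT} from \eqref{eq:Iplus},
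\begin{align}
\E\log(1+t\lambda)\ge(1-f)\log(1+tv)+f\log(1+tv_a)-O(\omega). \label{eq:logt}
\end{align}
Consider the nonnegative function
\begin{align}
\Phi(y)=\log(1+tv)+\frac{t(y-v)}{1+tv}-\log(1+ty),\qquad y\ge0.
\end{align}
By \eqref{eq:trace} and \eqref{eq:logt}, $\E\Phi(\lambda)\le f\Phi(v_a)+O(\omega)=O(ft^2+\omega)$. On $[0,v]$, we have $\Phi(y)\ge t^2(v-y)^2/8$. Therefore,
\begin{align}
\E(v-\lambda)_+^2=O(f+\omega/t^2)=O(\omega^{1/7}).
\end{align}
Treating the cases $\lambda\ge v/2$ and $\lambda<v/2$ separately shows that
\begin{align}
\log(\lambda+\varepsilon)\ge\log v-\frac2v(v-\lambda)_+-\frac4{v^2}(v-\lambda)_+^2\log\frac1\varepsilon.
\end{align}
Taking expectations gives $\E\log(\lambda+\varepsilon)\ge\log v-O(\omega^{1/14})$. \qed

\section{Proof of Lemma~\ref{le:transport}}
\label{app:transport}

\subsection{Resampling}

Given $(T,\cE)$, draw $k$ independent samples from the conditional law of $X$, independently of $(X,\Omega)$. Let $\Omega'$ consist of $\Omega$, $\cE$, and these samples. Then $X-(T,\cE)-\Omega'$ is a Markov chain, and
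\begin{align}
I(X;T|\Omega')&\le nL, \label{eq:r1}\\
h(T|\Omega')&\ge h(T|\Omega\,\cE)-knL, \label{eq:r2}\\
\E\|X-\E[X|\Omega']\|^2&\le(1+1/k)\,\E\Tr\Sigma. \label{eq:r3}
\end{align}
Indeed, \eqref{eq:r1} holds because $I(X;T|\Omega')=I(X;T\cE)-I(X;\Omega')$ and $\Omega'$ contains $(\Omega,\cE)$. For \eqref{eq:r2}, each sample carries information $nL$ about $T$ given $(\Omega,\cE)$, and the samples are conditionally independent. For \eqref{eq:r3}, estimate $X$ by the average of the samples.

\subsection{Transport From a Gaussian}

Fix a value of $\Omega'$. Until the last step, all quantities are conditioned on it. For almost every value, $T$ has finite entropy and second moment. By the theorems of Brenier and McCann \cite{Brenier,McCann}, we can write $T=\nabla\psi(G)$, with $\psi$ convex and $G$ standard normal in $\mathbb R^n$. The change-of-variables formula holds with the almost-everywhere Hessian of $\psi$, so
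\begin{align}
\E\log\det\nabla^2\psi(G)=h(T)-nh_0.
\end{align}
Generate $X$ from $T$ by its posterior, so that $G-T-X$ is a Markov chain. This posterior is proportional to $p_X(x)\exp(\langle x,T\rangle-\frac12\sum_is_ix_i^2)$, where $p_X$ is the original codeword distribution. Its mean $m(T)$ therefore has Jacobian $\Sigma$. Both are bounded and continuous in $T$, since the codebook is finite.

Gaussian integration by parts gives
\begin{align}
\E\langle G,m(T)+\varepsilon T\rangle\ge\E\Tr\big[(\Sigma+\varepsilon I)\nabla^2\psi(G)\big]. \label{eq:stein}
\end{align}
To justify this, convolve $\psi$ with a smooth, compactly supported probability kernel. The smoothed function is convex and satisfies \eqref{eq:stein} with equality. As the kernel shrinks, the gradients and Hessians converge almost everywhere. The left-hand side converges because $m$ is bounded and $\nabla\psi(G)$ is square integrable. The integrand on the right is nonnegative, so Fatou's lemma applies.

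Positive semidefinite matrices satisfy $\Tr(P_1P_2)\ge n(\det P_1\det P_2)^{1/n}$. By Jensen's inequality, the right-hand side of \eqref{eq:stein} is thus at least
\begin{align}
n\exp\Big(\frac{\E\log\det(\Sigma+\varepsilon I)+h(T)}n-h_0\Big).
\end{align}
On the left, $\E\langle G,T\rangle\le\sqrt{n\E\|T\|^2}$. By \eqref{eq:mean}, $\E\|\E[G|X]\|^2\le2I(X;G)\le2I(X;T)$. Hence
\begin{align}
\E\langle G,m(T)\rangle=\E\big\langle\E[G|X],X-\E X\big\rangle\le\sqrt{2I(X;T)\,\E\|X-\E X\|^2}.
\end{align}
Now average over $\Omega'$, using the Cauchy--Schwarz inequality on the left and Jensen's inequality on the right. Substituting \eqref{eq:r1}--\eqref{eq:r3} and dividing by $n$ proves the lemma. \qed

\section{Proof of Lemma~\ref{le:hash}}
\label{app:hash}

The case $|\mathcal L_n|=1$ is immediate. Otherwise, fix $(\mathsf g,z^n)$. Let $\ket\phi$ be the state of $B^nQ^n$, and let $\{\mathsf F_{u^n}\}$ be the POVM of the ideal experiment. Define
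\begin{align}
\ket{\phi_l}=\sum_{u^n:\,\mathsf g(u^n)=l}\ket{u^n}\otimes\sqrt{\mathsf F_{u^n}}\,\ket\phi.
\end{align}
Let $\varrho$ and $\varrho_l$ be the marginals of $\ket\phi$ and $\ket{\phi_l}$ on $Q^n$. Privacy amplification against quantum side information \cite{RK} states that a random hash of rate below $H(U|\widehat ZQ)$ is asymptotically uniform and independent of $(\widehat Z^n,Q^n)$. That is,
\begin{align}
\E_{\mathsf g,\widehat Z^n}\sum_l\big\|\varrho_l-\varrho/|\mathcal L_n|\big\|_1\longrightarrow0. \label{eq:PA}
\end{align}
By Uhlmann's theorem and the Powers--St{\o}rmer inequality, there is an isometry $\mathsf V_l$ from $B^n$ to the outcome register and $B^n$ such that
\begin{align}
\big\||\mathcal L_n|^{-1/2}\mathsf V_l\ket\phi-\ket{\phi_l}\big\|^2\le\big\|\varrho_l-\varrho/|\mathcal L_n|\big\|_1.
\end{align}
The required measurement applies $\mathsf V_l$ and reads the outcome register. By \eqref{eq:PA}, the unit vectors $|\mathcal L_n|^{-1/2}\sum_l\ket l\otimes\mathsf V_l\ket\phi$ and $\sum_l\ket l\otimes\ket{\phi_l}$ have vanishing mean-square distance. Measuring their first two registers and discarding $B^n$ gives the two states in the lemma. \qed

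\end{document}
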